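\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\st}{\mathrm{start}}
\newcommand{\en}{\mathrm{end}}
\DeclareMathOperator{\iso}{iso}

\title{An exact one-pass algorithm for scheduling lossless batteries\\ with proportional rate limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of flattening a load profile over $n$ time intervals with $m$ batteries that differ in power and capacity. For one battery, this is a quadratic resource allocation problem with nested constraints (QRAP-NC). For several batteries, energy management systems solve QRAP-NC over and over and in general only approach the optimum. We show that one instance of QRAP-NC per battery gives the exact joint optimum, so that all schedules can be computed in $O(mn\log n+m\log m)$ time. We assume that the batteries are lossless and that their rate limits are constant, with a common ratio of charging to discharging limit. Moreover, the schedules are either cyclic or have prescribed initial and final states that satisfy an ordering condition, for example equal relative states of charge. The algorithm visits the batteries in order of increasing duration and lets each of them borrow energy and space from its predecessors. Two isotonic regressions per interval remove all borrowing without changing the total load. In contrast, ordinary best-response coordination can need $\Omega(n\log(1/\varepsilon))$ calls to reduce its error by a factor $\varepsilon$, already for two batteries.
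\end{abstract}

\section{Introduction}

\subsection{Resource allocation problems and fleets of batteries}\label{sec_model}

In a resource allocation problem, a given amount is distributed over a set $\N:=\{1,\ldots,n\}$ of activities at minimum cost. The quadratic version with nested constraints reads
\begin{align*}
\text{QRAP-NC:}\ \min_{y\in\R^n}\ &\sum_{i\in\N}\frac{y_i^2}{2a_i}\\
\text{s.t. }&L_j\le\sum_{i\le j}y_i\le U_j\quad(j<n),\qquad \sum_{i\in\N}y_i=R,\qquad l_i\le y_i\le u_i\quad(i\in\N),
\end{align*}
where $a\in\R^n_{>0}$. Without the bounds $L_j$ and $U_j$, the problem is called QRAP. Vidal, Gribel, and Jaillet~\cite{Vidal} solve QRAP-NC in $O(n\log n)$ time. Schoot Uiterkamp, Hurink, and Gerards~\cite{SHG} attain the same bound with a sequential algorithm that is much faster in their experiments.

The motivation in~\cite{SHG} is decentralized energy management (DEM), where QRAP-NC describes the scheduling of one battery. The actual goal of a DEM system, however, is to optimize many devices jointly. Let $p\in\R^n$, $n\ge2$, be the load of a neighborhood over $n$ intervals of unit length, and let $\M:=\{1,\ldots,m\}$ be a set of lossless batteries. Battery $k$ has power $P_k>0$ and capacity $D_k>0$. It charges $x_{k,i}$ during interval $i$, after which its state of charge is $s_{k,i}$. The joint problem is
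\begin{align}
\text{FLEET:}\ \min_{x,s}\ &\sum_{i\in\N}\Big(p_i+\sum_{k\in\M}x_{k,i}\Big)^2\nonumber\\
\text{s.t. }&x_{k,i}=s_{k,i}-s_{k,i-1}\in[-\alpha P_k,\beta P_k],&&k\in\M,\ i\in\N,\label{eq_rate}\\
&0\le s_{k,i}\le D_k,&&k\in\M,\ 0\le i\le n.\label{eq_cap}
\end{align}
The constants $\alpha,\beta>0$ are the same for all batteries. The usual model with equal charging and discharging limits has $\alpha=\beta=1$.

We call $\tau_k:=D_k/P_k$ the \emph{duration} of battery $k$ and number the batteries so that $\tau_1\le\dots\le\tau_m$. A state vector $S$ is \emph{ordered} if both $S_k/P_k$ and $(D_k-S_k)/P_k$ are non-decreasing in $k$. In words, a battery of longer duration needs at least as much time to become empty and at least as much time to become full. This holds, for instance, when all batteries are filled to the same fraction of their capacity. We complete FLEET with one of two boundary conditions:
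\begin{itemize}
\item[(F)] \emph{Fixed states:} $s_{k,0}=S_k^{\st}$ and $s_{k,n}=S_k^{\en}$ for all $k$, where $S^{\st}$ and $S^{\en}$ are given ordered vectors for which the problem is feasible.
\item[(C)] \emph{Cyclic schedules:} $s_{k,0}=s_{k,n}$ for all $k$, where this common value is a decision variable.
\end{itemize}
We place no restriction on the powers, the capacities, or the load. Batteries may charge and discharge any number of times and may charge each other.

\subsection{Background and contribution}

Three lines of work bear on FLEET. The first is iterative coordination. In profile steering~\cite{Gerards}, the framework within which \cite{SHG} uses QRAP-NC, devices repeatedly replace their schedules by best responses to the others. Such methods converge linearly, at rates that deteriorate with the dimension~\cite{Nishihara,Ene}, and they need not terminate.

The second treats FLEET as a flow problem on a network with $\Theta(mn)$ nodes and arcs. Parametric flow techniques~\cite{GGT,HH} solve it exactly in $O(m^2n^2\log(mn))$ time. The network has treewidth $O(m)$, so that a single maximum flow can be found in strongly polynomial time $\tilde O(m^2n)$~\cite{Dadush}. The interior-point method of~\cite{Chen} computes high-accuracy solutions in $(mn)^{1+o(1)}$ time for polynomially bounded data. These are centralized algorithms that make no use of a device-level solver.

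The third describes the set of profiles that a fleet can deliver. This set is a generalized polymatroid~\cite{Mukhi}, given in general by exponentially many inequalities. Tractable inner approximations exist (see, e.g., \cite{Elsaadany}), but a heterogeneous fleet is in general not equivalent to one large battery~\cite{Hanser}. Simple optimal policies are known when the batteries only discharge, and in certain special cases with recharging~\cite{Evans,Zachary}.

In this article, we show that FLEET under (F) or (C) needs neither iteration nor general flow algorithms. Let $y^k$ be the optimal load profile when only batteries $1,\ldots,k$ are available, with $y^0:=p$. We prove that $y^k$ is the flattest profile $y$ such that
\begin{enumerate}
\item the difference $y-y^{k-1}$ respects the rate limits of battery $k$, and
\item the difference $y-p$ respects the \emph{combined} capacity and boundary condition of batteries $1,\ldots,k$.
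\end{enumerate}
Under (F), this is one instance of QRAP-NC. Under (C), it becomes one after solving an instance of QRAP. We obtain an exact algorithm that uses $O(mn\log n+m\log m)$ arithmetic operations and comparisons (Theorem~\ref{thm_main}), which is within a logarithmic factor of the size of the output. To our knowledge, it is the first exact algorithm for this problem with a near-linear bound that does not depend on the numbers in the input. Its solution also minimizes the peak load and every other symmetric convex function of the profile.

The authors of~\cite{SHG} ask whether monotonicity arguments can give efficient algorithms for nested constraints when the objective is nonseparable. The objective of FLEET couples the variables of different batteries, and for this problem our result answers their question positively.

The main new ingredient is a recursive description of the profiles that a fleet can deliver (Theorem~\ref{thm_pool}). The tools that we combine it with are classical: flow decomposition, least majorized flows~\cite{Veinott,Fujishige}, and isotonic regression~\cite{RWD}. Comparing batteries by their remaining discharge time is the idea behind the policies in~\cite{Evans,Zachary}. Exact solution by successive subproblems is known for certain sums of regularizers~\cite{Friedman,Yu}. The direct analogue of that approach would be one best response per battery, and it fails here (Section~\ref{sec_steering}).

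The article is organized as follows. Section~\ref{sec_mono} bounds the effect of adding one battery, and Section~\ref{sec_pool} shows that capacities can be pooled. Section~\ref{sec_alg} combines these two facts into the algorithm, which we extend in Section~\ref{sec_ext}. Section~\ref{sec_eval} compares it with profile steering and examines our assumptions. Section~\ref{sec_concl} concludes.

\section{Monotonicity of optimal profiles}\label{sec_mono}

In this section, we show that adding a battery changes the optimal load of each interval by no more than the rate limits of that battery. This remains true although all other batteries are rescheduled.

Let $\X_k\subset\R^n$ be the set of all sums $x_1+\dots+x_k$ of feasible charging vectors of the first $k$ batteries, and let $\X_0:=\{0\}$. The set $\X_k$ is a polytope, and all its points have the same coordinate sum. Let $y^k(p)$ be the unique point of minimum Euclidean norm in $p+\X_k$. We write $y^k$ when $p$ is clear. Finally, let $\B_k:=[-\alpha P_k,\beta P_k]^n$ and let $e_i$ be the $i^{\text{th}}$ unit vector. We start with a standard exchange property.

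\begin{lemma}\label{lem_exchange}
Let $x,x'\in\X_k$ and $x_i>x'_i$. Then there is an index $j$ with $x_j<x'_j$ such that $x-\varepsilon(e_i-e_j)$ and $x'+\varepsilon(e_i-e_j)$ lie in $\X_k$ for all sufficiently small $\varepsilon>0$.
\end{lemma}
\begin{proof}
Take a node $t$ for each interval and a node $(h,t)$ for each battery $h\le k$ and each interval. The arc from $t$ to $(h,t)$ carries $x_{h,t}$, and for $t<n$ the arc from $(h,t)$ to $(h,t+1)$ carries $s_{h,t}$. Under (F), node $(h,1)$ has supply $S_h^{\st}$ and node $(h,n)$ has demand $S_h^{\en}$. Under (C), an arc from $(h,n)$ to $(h,1)$ carries $s_{h,n}$. Then $x\in\X_k$ if and only if there is a flow within the bounds \eqref{eq_rate} and~\eqref{eq_cap} in which each node $t$ has supply $x_t$.

Choose such flows for $x$ and $x'$. Their difference is conserved at the nodes $(h,t)$ and has net outflow $x_t-x'_t$ at node $t$. By flow decomposition, there is a path from $i$ to a node $j$ with $x_j<x'_j$ on which the difference is positive on forward arcs and negative on backward arcs. Subtract $\varepsilon$ units along this path from the first flow and add them to the second. For small $\varepsilon$, both new values on each arc lie between the two old ones, so both flows remain feasible.
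\end{proof}

We use this together with the first-order optimality condition for $y=y^k(p)$:
\begin{equation}\label{eq_opt}
y+\varepsilon(e_i-e_j)\in p+\X_k\ \text{ for some }\varepsilon>0\quad\Longrightarrow\quad y_i\ge y_j .
\end{equation}

\begin{lemma}\label{lem_mono}
If $p'-p\in[c,d]^n$, then $y^k(p')-y^k(p)\in[c,d]^n$.
\end{lemma}
\begin{proof}
Write $y=y^k(p)=p+x$ and $y'=y^k(p')=p'+x'$. Suppose that $y'_i-y_i>d$, so that $x'_i>x_i$. Lemma~\ref{lem_exchange} and~\eqref{eq_opt} give an index $j$ with $x'_j<x_j$, $y'_j\ge y'_i$, and $y_i\ge y_j$. Hence
\[
d<y'_i-y_i\le y'_j-y_j<p'_j-p_j\le d,
\]
a contradiction. Exchanging the roles of $p$ and $p'$ gives the lower bound.
\end{proof}

\begin{lemma}\label{lem_step}
For each $k\in\M$, we have $y^k-y^{k-1}\in\B_k$.
\end{lemma}
\begin{proof}
Let $x_k\in\B_k$ be the charging vector of battery $k$ in an optimal solution for the first $k$ batteries. The other batteries respond optimally to it, so $y^k(p)=y^{k-1}(p+x_k)$. Now apply Lemma~\ref{lem_mono} to the loads $p$ and $p+x_k$.
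\end{proof}

We end this section by recalling that the choice of a quadratic objective is not essential (see \cite{Veinott,Fujishige,Reduction}). A function on $\R^n$ is \emph{symmetric} if it is invariant under permutations of the coordinates.

\begin{lemma}\label{lem_sym}
The profile $y^k$ minimizes every symmetric convex function $F:\R^n\to\R$ over $p+\X_k$.
\end{lemma}
\begin{proof}
Let $y:=y^k$ and let $y'$ be the minimizer of $F$ closest to $y$. If $y'\ne y$, then $y'_i>y_i$ for some $i$. Lemma~\ref{lem_exchange} and~\eqref{eq_opt} give an index $j$ with $y'_i>y_i\ge y_j>y'_j$ such that $y'':=y'-\varepsilon(e_i-e_j)$ is feasible. For small $\varepsilon$, the point $y''$ is a convex combination of $y'$ and the vector obtained from $y'$ by swapping coordinates $i$ and $j$. Thus $F(y'')\le F(y')$. Since $y''$ is closer to $y$ than $y'$ is, this is a contradiction.
\end{proof}

\section{Pooling the capacities}\label{sec_pool}

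In this section, we show that the individual capacity constraints can be replaced by weaker constraints that are nested over the batteries. A bar denotes a cumulative sum, e.g., $\bar D_k:=D_1+\dots+D_k$. We call $(\sigma_{k,i})$ a \emph{pooled schedule} if it satisfies the rate limits~\eqref{eq_rate} and the boundary condition, but instead of~\eqref{eq_cap} only
\begin{equation}\label{eq_pool}
0\le\sum_{h\le k}\sigma_{h,i}\le\bar D_k,\qquad k\in\M,\ 0\le i\le n .
\end{equation}
A battery may thus be overfull or hold negative energy, provided that its predecessors have the missing space or energy. We turn any pooled schedule into a feasible one with the same total load. The difficulty is that moving energy between batteries uses power, and the pooled schedule may have no power to spare.

\subsection{A rebalancing map}

For $u\in\R^m$, let $\iso(u)$ be the non-decreasing vector $v$ that minimizes $\sum_kP_k(v_k-u_k)^2$. It can be computed in $O(m)$ time by pooling adjacent violators~\cite{BC}. We call $\sum_{h\le k}P_hu_h$ the $k^{\text{th}}$ \emph{prefix sum} of $u$. We use two classical descriptions of $v=\iso(u)$~\cite[Chapter~1]{RWD}:
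\begin{itemize}
\item[(I1)] Plotted against $\bar P_k$ for $k=0,\ldots,m$, the prefix sums of $v$ form the greatest convex minorant of those of $u$. Hence each prefix sum of $v$ is at most that of $u$, with equality for $k=m$ and whenever $v_k<v_{k+1}$. Moreover, if all prefix sums of $u$ are nonnegative, then $v\ge0$.
\item[(I2)] We have
\[
v_k=\max_{a\le k}\ \min_{b\ge k}\ \frac{\sum_{h=a}^bP_hu_h}{\sum_{h=a}^bP_h}.
\]
Hence $u\le u'$ implies $\iso(u)\le\iso(u')$, and $u'-u\in[c,d]^m$ implies $\iso(u')-\iso(u)\in[c,d]^m$.
\end{itemize}
For $\sigma\in\R^m$, we define $\Phi(\sigma)\in\R^m$ by
\begin{equation}\label{eq_phi}
u_k:=\sigma_k/P_k,\qquad v:=\iso(u),\qquad w:=\iso(\tau-v),\qquad \Phi(\sigma)_k:=P_k(\tau_k-w_k).
\end{equation}
The first regression orders the times until empty, and the second orders the times until full.

\begin{lemma}\label{lem_phi}
The map $\Phi$ has the following properties.
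\begin{enumerate}
\item It preserves the total energy: $\sum_k\Phi(\sigma)_k=\sum_k\sigma_k$.
\item If $\sigma'_k-\sigma_k\in[-\alpha P_k,\beta P_k]$ for all $k$, then $\Phi(\sigma')_k-\Phi(\sigma)_k\in[-\alpha P_k,\beta P_k]$ for all $k$.
\item If $0\le\sum_{h\le k}\sigma_h\le\bar D_k$ for all $k$, then $0\le\Phi(\sigma)_k\le D_k$ for all $k$.
\item The vector $\Phi(\sigma)$ is ordered, and $\Phi(\sigma)=\sigma$ if $\sigma$ is ordered.
\end{enumerate}
\end{lemma}
\begin{proof}
Part~1 holds because both regressions preserve the last prefix sum.

For part~2, let $u',v',w'$ be the vectors in~\eqref{eq_phi} for $\sigma'$. We have $u'-u\in[-\alpha,\beta]^m$. Applying (I2) twice gives $v'-v\in[-\alpha,\beta]^m$ and then $w'-w\in[-\beta,\alpha]^m$. This is the claim.

For part~3, the prefix sums of $u$ lie in $[0,\bar D_k]$. By (I1), we have $v\ge0$, and the prefix sums of $v$ are at most $\bar D_k$. The $k^{\text{th}}$ prefix sum of $\tau$ equals $\bar D_k$. Thus $\tau-v$ has nonnegative prefix sums, and (I1) gives $w\ge0$. Since $v\ge0$ and $\tau$ is non-decreasing, (I2) gives $w\le\iso(\tau)=\tau$. Hence $0\le\tau_k-w_k\le\tau_k$.

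For part~4, the vector $w$ is non-decreasing by definition. To see that $\tau-w$ is non-decreasing, we show that $w_{k+1}-w_k\le\tau_{k+1}-\tau_k$. This is clear if $w_k=w_{k+1}$. Otherwise, let $r:=\tau-v$. By (I1), the prefix sums of $w$ and $r$ agree at $k$, and those of $w$ are not larger at $k-1$ and $k+1$. Therefore $w_k\ge r_k$ and $w_{k+1}\le r_{k+1}$. As $v$ is non-decreasing,
\[
w_{k+1}-w_k\le r_{k+1}-r_k\le\tau_{k+1}-\tau_k .
\]
Finally, if $\sigma$ is ordered, then $u$ and $\tau-u$ are non-decreasing, so neither regression changes its argument.
\end{proof}

\begin{lemma}\label{lem_recover}
Let $\sigma$ be a pooled schedule and set $s_{\cdot,i}:=\Phi(\sigma_{\cdot,i})$ for $0\le i\le n$. Then $s$ is feasible for FLEET and has the same total load as $\sigma$ in every interval. All its state vectors are ordered.
\end{lemma}
\begin{proof}
Parts~1, 2, and~3 of Lemma~\ref{lem_phi} give the total load, the rate limits, and the capacity constraints. Part~4 gives the last claim. Under (F), part~4 also shows that the initial and final states are unchanged. Under (C), the vectors $\sigma_{\cdot,0}$ and $\sigma_{\cdot,n}$ are equal, and so are their images.
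\end{proof}

\subsection{A recursive description of the fleet}

Let $\C_k$ be the set of charging vectors of one battery that has capacity $\bar D_k$ and no rate limits. More precisely, $x\in\C_k$ if there is a \emph{trajectory} $Z\in[0,\bar D_k]^{n+1}$ with $Z_i-Z_{i-1}=x_i$ for all $i\in\N$. Under (F), we require $Z_0=\bar S_k^{\st}$ and $Z_n=\bar S_k^{\en}$. Under (C), we require $Z_0=Z_n$.

\begin{theorem}\label{thm_pool}
For every instance of FLEET under (F) or (C) and every $k\in\M$,
\[
\X_k=(\X_{k-1}+\B_k)\cap\C_k .
\]
\end{theorem}
\begin{proof}
A point of $\X_k$ clearly lies in $\X_{k-1}+\B_k$. It lies in $\C_k$ because the sum of the $k$ states of charge is a trajectory.

Conversely, let $x=x'+b$ with $x'\in\X_{k-1}$ and $b\in\B_k$, and suppose that $x\in\C_k$ with trajectory $Z$. Let $(\sigma_{h,i})_{h<k}$ be a feasible schedule that realizes $x'$, and define $\sigma_{k,i}:=Z_i-\sum_{h<k}\sigma_{h,i}$. This sequence has increments $b$ and satisfies the boundary condition of battery $k$. Constraint~\eqref{eq_pool} holds for indices below $k$ by feasibility, and for $k$ because $Z$ is a trajectory. Thus $\sigma$ is a pooled schedule for the first $k$ batteries. Ordered vectors remain ordered when they are restricted to these batteries, so Lemma~\ref{lem_recover} applies to this smaller fleet and gives $x\in\X_k$.
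\end{proof}

\section{A one-pass algorithm for FLEET}\label{sec_alg}

We first show how $y^k$ is obtained from $y^{k-1}$. Subsequently, we state the algorithm and bound its running time.

\subsection{Computing the optimal profiles}\label{sec_sub}

For $k\in\M$, consider the subproblem
\[
\text{POOL}^k:\quad\min\Big\{\sum_{i\in\N}y_i^2\ \Big|\ y-y^{k-1}\in\B_k,\ \ y-p\in\C_k\Big\}.
\]

\begin{lemma}\label{lem_key}
The unique optimal solution of POOL$^k$ is $y^k$.
\end{lemma}
\begin{proof}
Since $y^{k-1}-p\in\X_{k-1}$, Theorem~\ref{thm_pool} shows that the feasible set of POOL$^k$ is contained in $p+\X_k$. By Lemma~\ref{lem_step} and the inclusion $\X_k\subseteq\C_k$, this feasible set contains $y^k$. The claim follows because $y^k$ is the unique minimizer over the larger set.
\end{proof}

Under (F), POOL$^k$ is the instance of QRAP-NC with $a_i=1$ and
\begin{equation}\label{eq_par}
\begin{gathered}
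l_i=y_i^{k-1}-\alpha P_k,\qquad u_i=y_i^{k-1}+\beta P_k,\\
L_j=\sum_{i\le j}p_i-\bar S_k^{\st},\qquad U_j=L_j+\bar D_k,\qquad R=\sum_{i\in\N}p_i+\bar S_k^{\en}-\bar S_k^{\st}.
\end{gathered}
\end{equation}

Under (C), the initial state is not given. We therefore locate a moment at which the pooled battery can be taken to be full. The argument is a cyclic form of the rule that a most violated nested constraint is tight~\cite{Klauw}. Let $\hat y$ solve the instance of QRAP with $a_i=1$, the bounds $l,u$ from~\eqref{eq_par}, and $R=\sum_ip_i$. Let $i_0\in\N$ maximize $\hat Z_i:=\sum_{j\le i}(\hat y_j-p_j)$.

\begin{lemma}\label{lem_cyclic}
Under (C), the vector $y^k-p\in\C_k$ has a trajectory $Z$ with $Z_{i_0}=\bar D_k$.
\end{lemma}
\begin{proof}
We read indices modulo $n$. Let $Z$ be any trajectory of $y^k-p$, and let $A$ be the set of indices at which $\hat Z-Z$ is largest. If $A$ contains all indices, then $Z$ is largest at $i_0$, and we add a nonnegative constant to $Z$ so that $Z_{i_0}=\bar D_k$.

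Now assume that $A$ is a proper subset, and suppose that $Z_i<\bar D_k$ for all $i\in A$. Raise $Z$ on $A$ by a small $\varepsilon>0$. If $i\in A$ and $i-1\notin A$, then $y_i^k<\hat y_i$, and the load of interval $i$ increases by $\varepsilon$. If $i\notin A$ and $i-1\in A$, then $y_i^k>\hat y_i$, and this load decreases by $\varepsilon$. The other loads do not change. Every changed load thus moves towards $\hat y_i$ and stays in $[l_i,u_i]$.

By the optimality conditions of QRAP, there is a number $\theta$ such that each $\hat y_i$ is the point of $[l_i,u_i]$ closest to $\theta$. Hence the modification strictly decreases $\sum_i(y_i-\theta)^2$. It preserves $\sum_iy_i$, so it also strictly decreases $\sum_iy_i^2$. This contradicts Lemma~\ref{lem_key}.

It follows that $Z_{i_1}=\bar D_k$ for some $i_1\in A$. Then $Z_{i_0}\ge\hat Z_{i_0}-(\hat Z_{i_1}-Z_{i_1})\ge\bar D_k$.
\end{proof}

Under (C), we thus rotate the horizon so that it ends with interval $i_0$, and use~\eqref{eq_par} with $\bar S_k^{\st}$ and $\bar S_k^{\en}$ both replaced by $\bar D_k$. This restricts POOL$^k$ without excluding $y^k$.

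\subsection{Description and time complexity of the algorithm}

Algorithm~\ref{alg} summarizes the approach. The only information that step $k$ needs about the earlier batteries is the profile $y^{k-1}$ and at most three cumulative sums. The pass can therefore be carried out by the devices themselves, with each sending $O(n)$ numbers to the next. The final rebalancing treats each interval separately.

\begin{algorithm}[ht]
\caption{A one-pass algorithm for FLEET.}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} An instance of FLEET under (F) or (C)
\STATE \textbf{Output:} An optimal profile and schedule
\STATE Sort the batteries by non-decreasing duration; set $y^0:=p$ and $Z^0:=0$
\FOR{$k=1,\ldots,m$}
\STATE Solve POOL$^k$ as in Section~\ref{sec_sub}, which gives $y^k$ and a trajectory $Z^k$ of $y^k-p\in\C_k$
\STATE Set $\sigma_{k,i}:=Z_i^k-Z_i^{k-1}$ for $0\le i\le n$
\ENDFOR
\STATE Set $s_{\cdot,i}:=\Phi(\sigma_{\cdot,i})$ for $0\le i\le n$, using~\eqref{eq_phi}
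\RETURN $y^m$ and $s$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm_main}
Consider $m$ lossless batteries with rate limits $[-\alpha P_k,\beta P_k]$, subject to either (F) or (C). Algorithm~\ref{alg} returns an optimal solution of FLEET, whose profile minimizes every symmetric convex function over all feasible profiles. The algorithm solves $m$ instances of QRAP-NC with $n$ variables and, under (C), also $m$ instances of QRAP. In total, it uses $O(mn\log n+m\log m)$ arithmetic operations and comparisons.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem_key} and~\ref{lem_cyclic} and induction on $k$, the computed profiles are $y^1,\ldots,y^m$. The array $\sigma$ is a pooled schedule. Indeed, the increments of $\sigma_{k,\cdot}$ are $y^k-y^{k-1}\in\B_k$, we have $\sum_{h\le k}\sigma_{h,i}=Z_i^k\in[0,\bar D_k]$, and the boundary condition of battery $k$ follows by subtracting those of $Z^k$ and $Z^{k-1}$. The total load of $\sigma$ is $y^m$. By Lemma~\ref{lem_recover}, the schedule $s$ is feasible and has the same load, so it is optimal. Lemma~\ref{lem_sym} gives the claim about other objectives.

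Sorting takes $O(m\log m)$ time. Each subproblem is set up in $O(n)$ time and solved in $O(n\log n)$ time~\cite{SHG,Vidal}. Each of the $n+1$ evaluations of $\Phi$ takes $O(m)$ time.
\end{proof}

We add two remarks.
\begin{enumerate}
\item All state vectors of the returned schedule are ordered. A controller that follows the schedule and plans again later thus starts from an ordered state.
\item A requested aggregate charging vector $x$ can be delivered by the fleet if and only if $y^m(-x)=0$. The algorithm therefore also decides this question and, if the answer is positive, divides the request over the batteries.
\end{enumerate}

\section{Extensions}\label{sec_ext}

In this section, we state three consequences of the preceding results. Their proofs are given in Appendix~\ref{app}. The first concerns fleets with many more batteries than intervals.

\begin{corollary}\label{cor_large}
Let $\alpha=\beta=1$. Under (C), FLEET can be solved with at most $\lceil n/2\rceil$ instances each of QRAP and QRAP-NC, in $O((m+n^2)\log n)$ time. The output consists of at most $\lceil n/2\rceil$ reference schedules and, for each battery, its schedule written as a linear combination of at most two of them.
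\end{corollary}

Second, the costs may differ from interval to interval. This includes the weighted quadratic objective of QRAP-NC. We use simultaneous bisection on the marginal costs, as in~\cite{Hochbaum,CD}, and carry out each bisection step with one run of Algorithm~\ref{alg}.

\begin{corollary}\label{cor_convex}
Assume (F) or (C). Let $f_1,\ldots,f_n:\R\to\R$ be differentiable and $\mu$-strongly convex, with $|f'_i|\le\Lambda$ on $[-\alpha\bar P_m,\beta\bar P_m]$. Suppose that each $(f'_i)^{-1}$ can be evaluated in constant time, and let $x^*$ minimize $\sum_if_i(x_i)$ over $\X_m$. Then $O(\log(2+\Lambda/(\mu\varepsilon)))$ runs of Algorithm~\ref{alg} give a feasible schedule whose aggregate $x$ satisfies $\|x-x^*\|_\infty\le\varepsilon$.
\end{corollary}

Third, suppose that the prescribed states are not ordered. In this case we do not obtain the exact optimum, but the error does not grow with the horizon.

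\begin{corollary}\label{cor_states}
Consider a feasible instance of FLEET with arbitrary fixed states $S^{\st}$ and $S^{\en}$, and let
\[
E:=\|S^{\st}-\Phi(S^{\st})\|_1+\|S^{\en}-\Phi(S^{\en})\|_1 .
\]
Within the time bound of Theorem~\ref{thm_main}, one can compute a feasible schedule with profile $y$ and a vector $\tilde y$ with $\|y-\tilde y\|_1\le E$, such that $F(\tilde y)\le F(y')$ for every feasible profile $y'$ and every symmetric convex function $F$.
\end{corollary}

For example, the total shortfall $\sum_i\max(y_i,0)$ of this schedule exceeds the minimum by at most $E$.

\section{Evaluation}\label{sec_eval}

Our evaluation is analytical, and we report no computational experiments. We first show what is gained by pooling. We then show that Algorithm~\ref{alg} can fail when the ordering condition or the common ratio of the rate limits is dropped.

\subsection{Comparison with profile steering}\label{sec_steering}

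Consider two batteries. Battery~1 first responds optimally to $p$ alone. From then on, the batteries take turns, and each responds optimally to $p$ plus the current schedule of the other. Every response is one call to a solver for QRAP-NC. With two devices, no other order helps, since the device that has just responded cannot improve.

\begin{proposition}\label{prop_slow}
For every odd $n\ge3$, there is an instance of FLEET under (F) with two batteries and optimal value~$0$ on which this procedure never reaches the optimum. After the first two calls, at least $\frac{n-1}{4}\ln(1/\varepsilon)$ further calls are needed to reduce the objective value by a factor $\varepsilon\in(0,1)$.
\end{proposition}
\begin{proof}
Let $n=2q+1$. We write $[c_1,c_2,c_3]$ for the vector that consists of one entry $c_1$, then $q$ entries $c_2$, and then $q$ entries $c_3$. Let $p=[-1,2,0]$, $\alpha=\beta=P_1=P_2=1$, and $D_2\ge D_1\ge q+1$. Both batteries start at $q-\frac12$ and end at~$0$. If both use $[\frac12,-1,0]$, the profile is zero.

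For $0<g,h\le\frac1{2q}$, the vectors
\[
\xi(g):=[\tfrac12+qg,\,-1,\,-g],\qquad \zeta(h):=[\tfrac12-qh,\,-1+h,\,0]
\]
are feasible for either battery, and $p+\xi(g)+\zeta(h)=[q(g-h),h,-g]$. A feasible vector $x$ with resulting profile $y$ is the best response if $\langle y,x'-x\rangle\ge0$ for all feasible $x'$. This holds in two situations:
\begin{itemize}
\item $x=\xi(g)$ and $y=[c,c',c]$ with $c'\ge c$, because $\xi(g)$ minimizes the sum over the middle block;
\item $x=\zeta(h)$ and $y=[c',c',c]$ with $c'\ge c$, because $\zeta(h)$ leaves the battery empty after the middle block.
\end{itemize}
Let $\rho:=q/(q+1)$ and $g_0:=1/(2q+2)$. It follows that the best response to $p$ alone is $\xi(g_0)$, the best response to $\xi(g)$ is $\zeta(\rho g)$, and the best response to $\zeta(h)$ is $\xi(\rho h)$. After call $j\ge2$, the objective value is therefore $\big((q+1)\rho^2+q\big)g_0^2\rho^{2(j-2)}$. The claim follows from $\ln(1/\rho^2)\le2/q$.
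\end{proof}

Algorithm~\ref{alg} solves this instance with two calls. The first also returns $\xi(g_0)$, and the second adds $[g_0,-1,g_0]$. After the middle block, battery~2 then holds $-qg_0$ and battery~1 holds $qg_0$, which \eqref{eq_pool} allows. The map $\Phi$ turns both schedules into $[\frac12,-1,0]$.

\subsection{The role of the assumptions}

\emph{Unordered states.} Take two batteries with rate limits $[-1,1]$ and capacity~$2$. Let the first start and end full and the second start and end empty. For $p=(2,-2)$, the two subproblems give $(1,-1)$ and then $(0,0)$. The latter profile is infeasible, since the fleet can deliver only one unit in the first interval. If the batteries are numbered the other way, the same happens for the load $-p$.

\emph{Different ratios.} Take rate limits $[-1,2]$ and $[-2,1]$ and capacities $2$ and $10$, and let both batteries start and end empty. The first battery both fills and empties faster than the second. For $p=(-3,3,0)$, the two subproblems give $(-1,2,-1)$ and then $(0,0,0)$. However, the second battery holds at most one unit after the first interval, so the fleet can deliver at most two units in the second.

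\section{Conclusions}\label{sec_concl}

We showed that a fleet of lossless batteries with proportional rate limits can be scheduled exactly by one pass over the batteries, provided that the schedules are cyclic or the boundary states are ordered. For such fleets, the joint optimum costs one device-level problem per battery, in addition to sorting and a linear-time correction. Any faster solver for QRAP-NC directly speeds up the joint problem.

The two halves of the argument differ in scope. The proofs in Section~\ref{sec_mono} use neither the ordering condition nor the common ratio, whereas Theorem~\ref{thm_pool} needs both. A natural question is whether a richer subproblem than POOL$^k$ gives an exact one-pass algorithm for arbitrary boundary states or unrelated rate limits. Conversion losses and devices with limited availability, such as electric vehicles, are also outside our model and remain open.

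\appendix
\section{Proofs of Corollaries~\ref{cor_large}, \ref{cor_convex}, and~\ref{cor_states}}\label{app}

\subsection{Proof of Corollary~\ref{cor_large}}

The states of a cyclic schedule of a battery with power $P$ span a range of at most $nP/2$, and the schedule can be shifted down until it touches zero. We may therefore reduce every duration to at most $\lceil n/2\rceil$ without changing the feasible charging vectors.

Write the duration of a battery as $d+\theta$, with $d$ an integer and $0\le\theta<1$. We claim that this battery is equivalent to two batteries with powers $(1-\theta)P$ and $\theta P$ and durations $d$ and $d+1$. The sum of feasible schedules of these two is clearly feasible for the original battery. Conversely, let $s$ be feasible for the original battery. Then
\[
s_i=P\int_0^{1-\theta}\lfloor s_i/P+\omega\rfloor\,\mathrm{d}\omega+P\int_{1-\theta}^1\lfloor s_i/P+\omega\rfloor\,\mathrm{d}\omega .
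\]
For each $\omega\in[0,1)$, the integrand is a nonnegative cyclic sequence in $i$ with increments in $[-1,1]$. It is at most $d$ if $\omega<1-\theta$ and at most $d+1$ otherwise. The two terms are thus feasible for the two new batteries.

Split every battery in this way, and discard the parts with zero power or zero capacity. Parts of equal duration have feasible sets that are multiples of one convex set. They can hence be merged into one battery, whose schedule they share in proportion to their power. At most $\lceil n/2\rceil$ batteries remain. Finding the integers $d$ takes $O(m\log n)$ comparisons, and Theorem~\ref{thm_main} completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor_convex}}

Let $\pi_i:=f'_i(x_i^*)$. We maintain a width $\delta$ and numbers $\lambda_i\in-2\Lambda+\delta\mathbb{Z}$ with $\lambda_i<\pi_i\le\lambda_i+\delta$. Initially, $\delta=4\Lambda$ and $\lambda_i=-2\Lambda$. Let $z_i:=(f'_i)^{-1}(\lambda_i+\delta/2)$, and choose $\Gamma>2(\|z\|_\infty+(\alpha+\beta)\bar P_m)$. Run Algorithm~\ref{alg} for the load $p_i:=\Gamma\lambda_i/\delta-z_i$, and let $y=p+x$ be the result. By the choice of $\Gamma$, the inequality $y_i\le y_j$ implies $\lambda_i\le\lambda_j$. Likewise, $\pi_i\le\pi_j$ implies $\lambda_i\le\lambda_j$. We claim that
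\[
x_i>z_i\quad\Longleftrightarrow\quad x_i^*>z_i .
\]

Suppose first that $x_i>z_i\ge x_i^*$. Lemma~\ref{lem_exchange} and the optimality of $x$ and $x^*$ give an index $j$ with $x_j<x_j^*$, $y_i\le y_j$, and $\pi_i\ge\pi_j$. Hence $\lambda_i=\lambda_j$, and so $0<x_i-z_i\le x_j-z_j<x_j^*-z_j$. This gives $\pi_j>\lambda_i+\delta/2\ge\pi_i$, a contradiction.

Suppose next that $x_i\le z_i<x_i^*$. Now there is an index $j$ with $x_j>x_j^*$, $y_i\ge y_j$, and $\pi_i\le\pi_j$. Again $\lambda_i=\lambda_j$, and so $x_j^*-z_j<x_j-z_j\le x_i-z_i\le0$. This gives $\pi_j<\lambda_i+\delta/2<\pi_i$, a contradiction.

Thus one run tells us, for every $i$, which half of its interval contains $\pi_i$, and we can halve $\delta$. Once $\delta\le\mu\varepsilon$, strong convexity gives $\|z-x^*\|_\infty\le\varepsilon/2$. We then run the algorithm for the load $-z$. By Lemma~\ref{lem_sym}, the resulting $x$ minimizes $\|x-z\|_\infty$ over $\X_m$. Hence $\|x-z\|_\infty\le\varepsilon/2$ and $\|x-x^*\|_\infty\le\varepsilon$. \qed

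\subsection{Proof of Corollary~\ref{cor_states}}

Replace the boundary states by their images under $\Phi$. By Lemma~\ref{lem_phi}, these images are ordered, and $\Phi$ maps every feasible schedule of the original instance to a feasible schedule of the new instance with the same profile. Let $\tilde y$ and $\tilde s$ be the output of Algorithm~\ref{alg} for the new instance. The inequality $F(\tilde y)\le F(y')$ then follows from Theorem~\ref{thm_main}.

It remains to restore the boundary states. Fix a battery, omit its index, and define
\[
s_i^-:=\max\big(S^{\st}-\alpha Pi,\ S^{\en}-\beta P(n-i)\big),\qquad
s_i^+:=\min\big(S^{\st}+\beta Pi,\ S^{\en}+\alpha P(n-i)\big).
\]
A feasible schedule exists and lies between $s^-$ and $s^+$. Hence $s^-\le s^+$, $s^-\le D$, and $s^+\ge0$, and both sequences take the prescribed values at $0$ and $n$. Set $s:=\max(s^-,\min(\tilde s,s^+))$. Pointwise maxima and minima preserve the rate limits, so $s$ is feasible for the original instance.

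We have $s-\tilde s=(s^--\tilde s)_+-(\tilde s-s^+)_+$, where $(\cdot)_+$ is the positive part. The sequence $(s^--\tilde s)_+$ is the maximum of two nonnegative sequences. One is non-increasing and starts at $(S^{\st}-\tilde s_0)_+$, and the other is non-decreasing and ends at $(S^{\en}-\tilde s_n)_+$. Its total variation is therefore at most the sum of these two numbers. In the same way, the total variation of $(\tilde s-s^+)_+$ is at most $(\tilde s_0-S^{\st})_++(\tilde s_n-S^{\en})_+$. The charging vector thus changes by at most $|S^{\st}-\tilde s_0|+|S^{\en}-\tilde s_n|$ in the $\ell_1$-norm. Summing over the batteries gives $\|y-\tilde y\|_1\le E$. \qed

\end{document}
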